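# Elastic collapse of light structures: a power law for the minimal energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an elastic material filling an arbitrary measurable set of small volume fraction $\theta$ in $\mathbb R^n$, $n\ge2$. We prove that a smooth, uniformly nondegenerate, orientation preserving contraction can be approximated by a diffeomorphism whose gradient lies, on average over the material, within $C\theta^\gamma$ of the rotations. The exponent $\gamma>0$ does not depend on the set. For the usual frame-indifferent energies, blowing up at most like a power of $1/\det$, it follows that the minimal energy of a compressed periodic cellular solid is at most $C\theta^{1+\gamma}$, whatever its geometry. For strains of size $t$ with $\theta^{\gamma/2}\ll t\ll1$ we determine the largest effective energy to leading order: it is given by Bouchitté's vanishing mass formula restricted to tensile stresses. The corresponding lower bound holds for the compliance. The results concern global minimization of the energy, not the onset of buckling.

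## 1. Introduction

The theory of light structures goes back to Michell [20], who looked for the frameworks that carry a given load with the least material. Allaire and Kohn [2] recovered his problem from optimal composites of high porosity. Bouchitté [6] then proposed to let the volume tend to zero directly in the shape optimization problem, with no restriction on the geometry. He conjectured that the quadratic elastic energy $j$ is replaced in the limit by

$$\bar j(E)=\sup\{\xi\cdot E-j^*(\xi)\ :\ \det\xi=0\}.\tag{1.1}$$

In linear elasticity this program has now been carried out. Olbermann [24] treated a penalized problem. Convergence of optimal shapes was proved by Babadjian, Iurlano and Rindler [5] and by Andreakis, Iurlano and Rindler [3]. Gennaioli and Rindler [14] proved the vanishing mass conjecture on Young measures, and Arroyo-Rabasa [4] obtained the $\Gamma$-limit for convex energies.

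According to (1.1), a well designed structure has a stiffness proportional to its mass, in compression as well as in tension. This symmetry is lost in finite elasticity. A thin sheet can be compressed at little cost [8, 19, 25], and cellular solids buckle [21]. Beam theory gives collapse stresses of order $\theta^3$ for planar honeycombs and $\theta^2$ for open-cell foams, where $\theta$ is the volume fraction [15].

The designer, however, is not confined to sheets and foams, and a hierarchy of substructures improves these exponents [12, 18]. Farr [11] describes a strut which carries a force $\Pi$ with a volume of order $\Pi\exp(c\sqrt{\log(1/\Pi)})$, a loss smaller than any power. Such computations concern local stability, whereas the compliance is defined by global minimization. One may therefore ask whether some geometry makes the linear scaling almost true for the state of least energy.

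The aim of this paper is to show that no geometry does. We work in any dimension $n\ge2$, under the standard assumptions (W1)–(W3) below, and we exclude interpenetration of matter. We obtain three results.

- The energy needed to impose a fixed contraction on a periodic cellular solid is at most $C\theta^{1+\gamma}$, with $C$ and $\gamma>0$ independent of the microstructure.
- A column of small volume collapses under the force $\Pi$, in the sense of energy minimization, unless its volume exceeds $\Pi^{1/(1+\beta)}$, where $\beta>0$.
- For strains $t$ with $\theta^{\gamma/2}\ll t\ll1$, the optimal effective energy is given by (1.1) with the additional constraint $\xi\ge0$.

We know of no earlier estimate which gains a power for all geometries. The three statements follow from one geometric result, Theorem 2.1. It is a quantitative analogue, in codimension zero, of the theorem of Nash and Kuiper [17, 22], with a set of small measure in place of a hypersurface.

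The proof is an iteration of about $\log(1/\theta)$ steps. Each step reduces a Lyapunov function by a fixed factor, and passes to length scales at which the local volume fraction is larger by at most a fixed factor. Far from the rotations we wrinkle the material. Close to them, wrinkling an arbitrary set would require more and more precision. There we concentrate the remaining compression in hinges, which are wrinkled later.

Several tools are borrowed. Lemma 3.1 rests on the classical dualization of a weak type inequality, as in Uy's theorem [27]; weak type estimates play a similar role in [10]. Related Lipschitz fields on null sets are constructed in [1, 9]. A one-sided version for small sets appears in [28, Section 4], where it serves to decrease an energy whose derivative is invertible. The logarithmic barrier and the local norms of Section 4 are modelled on interior point methods [23]. The covering of Section 5 is the usual one for slowly varying metrics [16].

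Section 2 contains the setting and the statements. In Section 3 we show that, on a sparse set, one gradient can be produced at two separated scales. Section 4 constructs one step of the iteration, and Section 5 proves Theorem 2.1. The mechanical consequences are derived in Section 6.

## 2. Setting of the problem and the collapse estimates

**Notations.** Throughout, $n\ge2$. Matrices carry the operator norm and the scalar product $\xi\cdot E=\operatorname{tr}(\xi^TE)$. We write $GL^+$ for the matrices of positive determinant and $e(w)$ for the symmetric part of $\nabla w$. A *diffeomorphism* is a $C^\infty$ orientation preserving diffeomorphism of $\mathbb R^n$. A measurable set $A$ is *$\theta$-sparse at $(x,r)$* if

$$|A\cap B(x,s)|\le\theta\,|B(x,s)|\qquad\text{for all } s\ge r .$$

**Theorem 2.1.** *For every $q\ge1$ there is $\gamma=\gamma(n,q)\in(0,1]$ with the following property. Let $\theta\in(0,1]$, let $\ell:\mathbb R^n\to(0,\ell_0]$ be continuous, and let $\omega$ be a bounded measurable set which is $\theta$-sparse at $(x,\ell(x))$ for every $x$. Let $y_0$ be a diffeomorphism and $G:\mathbb R^n\to GL^+$ a smooth field such that, for some $L\ge1$,*

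$$\nabla y_0^T\nabla y_0\le G^TG,\qquad |G|\le L,\qquad|(\nabla y_0)^{-1}|\le L,\qquad |\nabla^2y_0|+|\nabla G|\le L/\ell .\tag{2.1}$$

*Then there is a diffeomorphism $y$ such that*

$$\int_\omega\frac{\operatorname{dist}(\nabla y\,G^{-1},SO(n))}{(\det\nabla y)^q}\,dx\le C\,\theta^\gamma\,|\omega|,\qquad C=C(n,q,L).\tag{2.2}$$

*It coincides with $y_0$ at distance $\ge\ell_0$ from $\omega$, and it satisfies everywhere*

$$|y-y_0|\le\ell_0,\qquad|\nabla y|\le2L,\qquad(\det\nabla y)^q\ge\theta/C .\tag{2.3}$$

The main case is $G=I$. Then $y_0$ is a contraction, and $y$ performs the same macroscopic deformation while leaving most of the material almost unstrained. No regularity of $\omega$ is assumed.

**The material.** We consider a stored energy $W:GL^+\to[0,\infty)$ with the following properties.

- **(W1)** $W$ is locally Lipschitz, $W(RF)=W(F)$ for $R\in SO(n)$, and $W\ge c\operatorname{dist}^2(\cdot,SO(n))$ with $c>0$.
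- **(W2)** $W(I+Z)=j(Z)+o(|Z|^2)$ for symmetric $Z\to0$, where $j$ is a positive definite quadratic form.
- **(W3)** For some $q\ge1$, $(\det F)^qW(F)$ is bounded on bounded subsets of $GL^+$.

From now on $\gamma=\gamma(n,q)$. With $j^*$ the Fenchel conjugate of $j$, we set

$$\bar j_+(E):=\sup\{\xi\cdot E-j^*(\xi)\ :\ \xi=\xi^T,\ \ \xi\ge0,\ \ \det\xi=0\}.\tag{2.4}$$

For example, let $n=3$ and $j(E)=\frac12E\cdot E$. Then $\bar j_+(E)=\frac12\big((\lambda_1^+)^2+(\lambda_2^+)^2\big)$, where $\lambda_1\ge\lambda_2\ge\lambda_3$ are the eigenvalues of $E$.

**Cellular solids.** The effective energy of a $\mathbb Z^n$-periodic measurable set $\omega$ is

$$W_\omega(F):=\inf_{k\in\mathbb N}\ \inf_y\ k^{-n}\int_{\omega\cap(0,k)^n}W(\nabla y)\,dx,$$

where $y$ runs over the diffeomorphisms such that $y-Fx$ has compact support in $(0,k)^n$. This is the cell formula of Braides and Müller [7, 21], restricted to injective deformations. Let $W^\theta(F)$ be the supremum of $W_\omega(F)$ over all such sets of volume fraction $\theta$.

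**Theorem 2.2.** *Assume (W1)–(W3).*

*i) Let $F\in GL^+$ with $|F|\le1$. There are $c,C>0$ and $\gamma'=\gamma'(n)$ such that, for all $\theta\in(0,1)$,*

$$c\,\theta^{1+\gamma'}\operatorname{dist}^2(F,SO(n))\ \le\ W^\theta(F)\ \le\ C\,\theta^{1+\gamma}.$$

*ii) Let $E$ be symmetric. If $t\to0^+$ and $\theta^\gamma/t^2\to0$, then*

$$\frac{W^\theta(I+tE)}{\theta\,t^2}\longrightarrow\bar j_+(E).$$

**Rescaled compliance.** Let $\Omega$ be a bounded open set, $\Sigma\subset\overline\Omega$ a compact set, and $f$ a finite vector measure on $\overline\Omega$. A structure $\omega\subset\Omega$ of volume $\varepsilon$ is clamped on $\Sigma$ and receives the load $\varepsilon tf$. Thus $t>0$ is the order of the strain predicted by the linear theory. We put

$$c_{\varepsilon,t}(\omega):=\sup_y\Big\{\frac1t\langle f,y-\mathrm{id}\rangle-\frac1{\varepsilon t^2}\int_\omega W(\nabla y)\,dx\Big\},\tag{2.5}$$

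where $y$ runs over the diffeomorphisms equal to the identity on $\Sigma$. Writing $y=\mathrm{id}+tw$ and letting $t\to0$ formally gives the rescaled compliance of [6].

**Theorem 2.3.** *Assume (W1)–(W3) and let $\beta=\gamma/(9n)$.*

*i) Let $y_0$ be a diffeomorphism equal to the identity near $\Sigma$, with $|\nabla y_0|\le1$ and with $(\nabla y_0)^{-1}$ and $\nabla^2y_0$ bounded. Suppose that $a:=\langle f,y_0-\mathrm{id}\rangle>0$. Then for all small $\varepsilon$, all $t\ge\varepsilon^\beta$ and all $\omega\subset\Omega$ of volume $\varepsilon$,*

$$c_{\varepsilon,t}(\omega)\ge\frac{3a}{4t}.$$

*ii) Let $\omega_\varepsilon\subset\Omega$ have volume $\varepsilon\to0$, with $\varepsilon^{-1}1_{\omega_\varepsilon}\rightharpoonup\mu$ as measures on $\overline\Omega$. If $\varepsilon^\beta\le t_\varepsilon\to0$, then*

$$\liminf_{\varepsilon\to0}c_{\varepsilon,t_\varepsilon}(\omega_\varepsilon)\ \ge\ \sup\Big\{\langle f,w\rangle-\int\bar j_+(e(w))\,d\mu\ :\ w\in C_c^\infty(\mathbb R^n;\mathbb R^n),\ w=0\text{ on }\Sigma\Big\}.$$

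**Remark 2.4.** Since $W\ge0$, in case i) every $y$ which comes within $a/(4t)$ of the supremum (2.5) satisfies $\langle f,y-\mathrm{id}\rangle\ge a/2$. The displacement is then of order one.

For a column, take $\Omega=(0,1)^n$, let $\Sigma$ be the bottom face, and let $f$ be a downward unit force on the top face. A map $y_0(x)=(x_1,\dots,x_{n-1},h(x_n))$ gives $a=1/2$. So a column of small volume $\varepsilon$ collapses under any force $\Pi\ge\varepsilon^{1+\beta}$. An equilibrium with small displacement under such a force is at best metastable.

**Remark 2.5.** Our exponent $\gamma$ is very small, and we do not know the best one. We also do not prove an upper bound matching Theorem 2.3 ii) for general loads. The optimality of $\bar j_+$ is established for the cell problem, in Theorem 2.2 ii).

## 3. Gradients on sparse sets

In this section constants depend only on $n$ unless stated otherwise.

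**Maximal function.** Let $A$ be bounded and measurable. Let $\mathcal M(x)$ be the supremum of $|A\cap B|/|B|$ over the open balls $B\ni x$. For $\rho>0$ the set $\{\mathcal M>\rho\}$ is open and bounded, and if $\rho<1$ it contains almost all of $A$. We use two facts:

$$A\text{ is $\rho$-sparse at }(x,r)\ \Longrightarrow\ |\{\mathcal M>\lambda\rho\}\cap B(x,r)|<\frac{C_1}\lambda|B(x,r)|\quad\text{for all }\lambda>0,\tag{3.1}$$

$$\operatorname{dist}(x,\{\mathcal M\le\rho\})\le Kr\ \Longrightarrow\ A\text{ is $(K+1)^n\rho$-sparse at }(x,r).\tag{3.2}$$

For (3.1) we may assume $\lambda\ge3^n$. Balls of radius $\ge r$ meeting $B(x,r)$ have density at most $3^n\rho$. The smaller ones lie in $B(x,3r)$, so the maximal inequality for $A\cap B(x,3r)$ applies. For (3.2), note that $B(x,(K+1)s)$ meets $\{\mathcal M\le\rho\}$ when $s\ge r$.

**Whitney partitions.** For a bounded open set $U$ put $d_U=\operatorname{dist}(\cdot,U^c)$. We denote by $Q$ its Whitney cubes, by $\ell_Q$ their sides, and by $\zeta_Q\ge0$ the associated partition of unity [26, Chapter VI]. The supports of the $\zeta_Q$ lie in $2Q$ and have bounded overlap. On them $d_U$ is comparable to $\ell_Q$, and $|\nabla^i\zeta_Q|\le C\ell_Q^{-i}$ for $i\le3$.

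Suppose that $\phi$ is $K$-Lipschitz on $\mathbb R^n$ and that $|\nabla^2\phi|\le K/d_U$ in $U$. Then its mollification $\phi_h$ at scale $h$ satisfies

$$|\nabla^2\phi_h|\le CK/(d_U+h)\quad\text{on }\mathbb R^n,\tag{3.3}$$

as one sees by separating the cases $d_U\ge2h$ and $d_U<2h$.

**Lemma 3.1.** *Let $U$ be an open set of finite measure. There is a Lipschitz field $\phi:\mathbb R^n\to\mathbb R^n$ with $|\nabla\phi|\le C$ and $|\phi|\le C|U|^{1/n}$, such that $\operatorname{div}\phi=1$ and $\Delta\phi=0$ in $U$.*

*Proof.* By scaling we may assume $|U|=1/2$. The projection $U'$ of $U$ on the torus $\mathbb R^n/\mathbb Z^n$ then has measure at most $1/2$.

Consider the linear space of smooth periodic matrix fields $R$ such that $\operatorname{div}\operatorname{div}R=\Delta g$ for some $g\in C_c^\infty(U')$. For such a field,

$$g-\textstyle\int g=\Delta^{-1}\operatorname{div}\operatorname{div}R .$$

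The left side equals $-\int g$ on at least half of the torus. The Calderón–Zygmund weak $(1,1)$ inequality therefore gives $|\int g|\le C\|R\|_{L^1}$. By the Hahn–Banach theorem there is a periodic matrix field $H$ with $|H|\le C$ and $\int H\cdot R=\int g$ for all these $R$.

Test with Fourier modes of frequency $k$ whose amplitude $R_0$ satisfies $R_0k\cdot k=0$. For them $g=0$. Hence $\hat H(k)$ is a multiple of $k\otimes k$, so that $H=\nabla^2\psi$ with $\psi$ periodic. Testing with $R=gI$ gives $\Delta\psi=1$ in $U'$. Take $\phi=\nabla\psi$. ∎

The next statement takes the place of the normal to a thin sheet. The field $u$ varies at the scale $d_U$. The field $v$ is much smaller than $d_U$, yet it has nearly the same gradient on the material.

**Proposition 3.2.** *For every $\delta\in(0,1)$ there is $\Lambda=\Lambda(n,\delta)$ with the following property. Let $\rho>0$, let $A'\subset A$ be measurable, and put $V=\{\mathcal M>\Lambda\rho\}$. There are an open set $U$ with $V\subset U\subset\{\mathcal M>\rho\}$ and $C$-Lipschitz fields $u,v:\mathbb R^n\to\mathbb R^n$ such that:*

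*i) $|\nabla^iu|\le Cd_U^{1-i}$ in $U$ and $|\nabla^iv|\le Cd_V^{1-i}$ in $V$, for $i=2,3$;*

*ii) $\operatorname{div}u\ge1/2$ in $U$, and $|v|\le\delta^2d_U$ everywhere;*

*iii) $\int_{A'}|\nabla u-\nabla v|\,dx\le\delta|A'|$.*

*The constant $C$ does not depend on $\delta$.*

*Proof.* Let $\lambda$ and $m$ be large. For $0\le k\le2^m$ put $U_k=\{\mathcal M>\lambda^k\rho\}$ and $d_k=d_{U_k}$.

Let $Q$ be a Whitney cube of $U_{k-1}$. By (3.2) and (3.1), $|U_k\cap3Q|\le C\ell_Q^n/\lambda$. Let $\phi_Q$ be given by Lemma 3.1 for $U_k\cap\operatorname{int}3Q$, and set $\phi_k=\sum_Q\zeta_Q\phi_Q$. Then

$$|\phi_k|\le C\lambda^{-1/n}d_{k-1},\qquad|\nabla\phi_k|\le C,\qquad\operatorname{div}\phi_k\ge1-C\lambda^{-1/n}\ \text{ in }U_k .$$

Since $d_k\le d_{k-1}$, the interior estimates for harmonic functions give $|\nabla^i\phi_k|\le Cd_k^{1-i}$ in $U_k$, for $i=2,3$.

For a dyadic block $I\subset\{1,\dots,2^m\}$ let $\phi_I$ be the average of the $\phi_k$, $k\in I$. Let $a_i$ be the mean of $\|\nabla\phi_I\|^2$ over the blocks of length $2^i$, where $\|\cdot\|$ is the Hilbert norm of $L^2(A')$. By the parallelogram law, $a_i-a_{i+1}$ is the mean of $\frac14\|\nabla\phi_{I'}-\nabla\phi_{I''}\|^2$ over the blocks of length $2^{i+1}$, where $I'$ and $I''$ denote the first and second halves.

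Since $0\le a_m\le a_0\le C|A'|$, some block satisfies

$$\|\nabla\phi_{I'}-\nabla\phi_{I''}\|^2\le C|A'|/m .$$

Take $u=\phi_{I'}$, $v=\phi_{I''}$, $U=U_{\max I'}$ and $\Lambda=\lambda^{2^m}$. The $d_k$ decrease with $k$, so i)–iii) hold when $m$ and $\lambda$ are large in terms of $\delta$. ∎

## 4. A Lyapunov function and one step of crumpling

In this section constants depend only on $n$ and $q$ unless stated otherwise.

**Local norms.** Let $\mathcal S=\{F\in GL^+:|F|<1\}$. For $F\in\mathcal S$ write

$$X=F^TF,\qquad P=I-X,\qquad D=D_F=P^{1/2},\qquad J=\det F,\qquad p=|P| .$$

From $(1-p)^{n/2}\le J\le(1-p)^{1/2}$ we get

$$2/n\le p/(1-J)\le2 .\tag{4.1}$$

We describe perturbations of $F$ by

$$F\oplus H:=F(I+DHD),\qquad\|Z\|_F:=|D^{-1}F^{-1}ZD^{-1}| ,$$

so that $\|F\oplus H-F\|_F=|H|$.

**Lemma 4.1.** *There is $h_0\in(0,1)$ such that $F'=F\oplus H$ belongs to $\mathcal S$ whenever $F\in\mathcal S$ and $|H|\le h_0$. The ratios*

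$$\frac{|D_{F'}v|}{|D_Fv|},\qquad\frac{\|Z\|_{F'}}{\|Z\|_F},\qquad\frac{\det F'}{\det F},\qquad\frac{1-\det F'}{1-\det F}$$

*lie in $[\frac12,2]$ and are $1+O(|H|)$, uniformly in $F$, $v\ne0$ and $Z\neq0$.*

*Proof.* Since $X$ and $D$ commute,

$$I-F'^TF'=D\,(I-XH-H^TX-H^TXPH)\,D,\qquad\det F'=J\det(I+PH).\tag{4.2}$$

Together with (4.1), this gives $F'\in\mathcal S$ and the claims on the first, third and fourth ratios. For the second, write $D'=D_{F'}$ and use

$$D'^{-1}F'^{-1}ZD'^{-1}=(D'^{-1}D)(I+HP)^{-1}(D^{-1}F^{-1}ZD^{-1})(DD'^{-1}).$$

By the first ratio, $DD'^{-1}$, its transpose and their inverses have norm $1+O(|H|)$. ∎

**The Lyapunov function.** For a small $b>0$ we set

$$\Phi(F):=(1-\det F)^{1/2}\,(\det F)^{-q}\,\det(I-F^TF)^{-b},\qquad\Theta_F(H):=\frac{\Phi(F\oplus H)}{\Phi(F)} .$$

We write the Taylor expansion at $0$ as $\Theta_F(H)=1+\Gamma\cdot H+\mathcal Q(H)+O(|H|^3)$, with $\mathcal Q$ quadratic. Let $e$ be a unit vector with $Pe=pe$.

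**Lemma 4.2.** *There are $b\in(0,1/n]$ and $c_0,C_0>0$ with the following properties. For every $F\in\mathcal S$, the derivatives of $\Theta_F$ up to order three are bounded by $C_0$ on $\{|H|\le h_0\}$. Moreover, one of the following holds:*

*a) $\mathcal Q(e\otimes e)\le-c_0$;*

*b) $\mathcal Q(\nu\otimes e-e\otimes\nu)\le-c_0|\nu|^2+C_0|\Gamma\nu|^2$ for all $\nu\in\mathbb R^n$.*

*Proof.* By (4.2),

$$\Theta_F(H)=\Big(1-\tfrac J{1-J}\big(\det(I+PH)-1\big)\Big)^{1/2}\det(I+PH)^{-q}\,\det(I-XH-H^TX-H^TXPH)^{-b}.$$

The three bases are polynomials in $H$. Their coefficients are bounded by (4.1), and they stay away from zero by Lemma 4.1. This gives the bounds on the derivatives. We also find

$$\Gamma=2bI-(\lambda+2b)P,\qquad\lambda:=q+\frac J{2(1-J)} .$$

*Small $p$.* If $p\le1/n$, then $\alpha:=Jp/(1-J)$ lies in $[1/n,2]$, and

$$\Theta_F(s\,e\otimes e)=(1-\alpha s)^{1/2}(1+ps)^{-q}\big(1-(1-p)(2s+ps^2)\big)^{-b}.$$

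Hence $\mathcal Q(e\otimes e)=-\alpha^2/8+O(p+b)$. We fix $p_0\le1/n$ so small that, with $b=p_0/4$, property a) holds whenever $p\le p_0$.

*The case $p\ge p_0$.* Let $H$ be skew and put $Y=\operatorname{tr}(H^TPHP)$. Then $\Gamma\cdot H=0$ and

$$\log\det(I+sPH)=\tfrac12s^2Y+O(s^3).$$

The matrix $XH+H^TX=HP-PH$ is traceless, and its square has trace $2\operatorname{tr}(H^TP^2H)-2Y$. Therefore

$$\mathcal Q(H)=-\frac\lambda2Y+b\big(\operatorname{tr}(H^TXPH)+\operatorname{tr}(H^TP^2H)-Y\big)=\frac12\operatorname{tr}(H^TPH\,\Gamma).$$

Here $1\le\lambda\le q+1/p_0$, and $\Gamma e=-ae$ with $a=(\lambda+2b)p-2b\ge p_0/2$.

Take $H=\nu\otimes e-e\otimes\nu$ and put $\nu'=\nu-(\nu\cdot e)e$. Using $P=(2bI-\Gamma)/(\lambda+2b)$, we obtain

$$2\mathcal Q(H)=-a\,P\nu'\cdot\nu'+p\,\Gamma\nu'\cdot\nu'=-\frac{2ab}{\lambda+2b}|\nu'|^2+\Big(p+\frac a{\lambda+2b}\Big)\Gamma\nu'\cdot\nu' .$$

Since $|\Gamma\nu|^2=|\Gamma\nu'|^2+a^2(\nu\cdot e)^2$, Young's inequality gives b). ∎

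Case a) corresponds to forming hinges and case b) to wrinkling. We now perform these motions on an arbitrary sparse set. We write $B_s=B(0,s)$.

**Proposition 4.3.** *There is $c_1>0$ such that for every $\eta\in(0,1)$ there is $\Lambda_0=\Lambda_0(n,q,\eta)$ with the following property. Let $F\in\mathcal S$, and let $A$ be bounded and $\rho$-sparse at $(0,1)$, where $0<\rho<1/\Lambda_0$. Then there is $\phi\in C_c^\infty(B_1;\mathbb R^n)$ with $|\nabla\phi|\le h_0/4$ such that*

$$\int_{A\cap B_1}\Theta_F(\nabla\phi)\,dz\le(1+\eta)|A\cap B_1|-c_1|A\cap B_{1/2}|,\tag{4.3}$$

$$A\text{ is $\Lambda_0\rho$-sparse at }\big(z,(1+|\nabla^2\phi(z)|)^{-1}\big)\text{ for every }z\in B_1.\tag{4.4}$$

*Proof.* Apply Proposition 3.2 with a small $\delta$, with $C_1\rho$ in place of $\rho$, and with $A'=A\cap B_1$. By (3.1), $d_V\le d_U\le2$ on $B_1$. If $\Lambda_0\ge C_1\Lambda$, almost all of $A$ lies in $V$.

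Attach to the Whitney cubes of $U$ independent random phases $\alpha_Q$, uniform in $[0,2\pi]$. Set

$$\chi=\sum_Q\zeta_Q\,\delta\ell_Q\sin\Big(\frac{e\cdot z}{\delta\ell_Q}+\alpha_Q\Big),\qquad g=\sum_Q\zeta_Q\cos\Big(\frac{e\cdot z}{\delta\ell_Q}+\alpha_Q\Big).$$

In $U$ we have

$$|\chi|\le C\delta d_U,\qquad\nabla\chi=ge+O(\delta),\qquad|g|\le1,\qquad|\nabla g|\le\frac C{\delta d_U}.$$

Moreover $\mathbb Eg=0$ and $\mathbb Eg^2=\frac12\sum\zeta_Q^2\ge c>0$.

Fix $\zeta\in C_c^\infty(B_1;[0,1])$ equal to $1$ on $B_{1/2}$, and let $\tau>0$ be small. We put $\phi=0$ outside $U$ and define it in $U$ according to Lemma 4.2.

In case a) take $\phi=\tau\zeta\chi e$. Then $\nabla\phi=\tau\zeta g\,e\otimes e+O(\delta)$, so that

$$\mathbb E\,\Theta_F(\nabla\phi)\le1-c_0\tau^2\zeta^2\,\mathbb Eg^2+C\tau^3\zeta^3+C\delta .$$

In case b) put $\nu_k=\nabla u_k$, where the $u_k$ are the components of $u$. Choose $i$ uniformly in $\{1,\dots,n\}$, independently of the phases, and take

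$$\phi=\tau\zeta\,(\chi\nu_i-g\,v_i\,e)-C_0\tau^2\zeta^2\sum_kv_k\,\Gamma\nu_k .$$

Since $|v|\le\delta^2d_U$ and $|\nabla\nu_k|+|\nabla\zeta|\le C/d_U$,

$$\nabla\phi=\tau\zeta g\,(\nu_i\otimes e-e\otimes\nu_i)-C_0\tau^2\zeta^2\sum_k\Gamma\nu_k\otimes\nu_k+O(\delta+|\nabla u-\nabla v|).$$

The second term contributes $-C_0\tau^2\zeta^2\sum_k|\Gamma\nu_k|^2$ to $\Gamma\cdot\nabla\phi$. This absorbs the positive term in b), and we get

$$\mathbb E\,\Theta_F(\nabla\phi)\le1-\frac{c_0}n\tau^2\zeta^2\,\mathbb Eg^2\sum_k|\nu_k|^2+C\tau^3\zeta^3+C(\delta+|\nabla u-\nabla v|).$$

Here $\sum_k|\nu_k|^2\ge1/(4n)$, because $\operatorname{div}u\ge1/2$.

In both cases $|\phi|\le Cd_U$, and $\phi$ is $C\tau$-Lipschitz on $\mathbb R^n$. None of the constants depends on $\delta$. So we can fix $\tau$ and $c_1$, independently of $\delta$, such that $|\nabla\phi|\le h_0/4$ and

$$\mathbb E\,\Theta_F(\nabla\phi)\le1-c_1\zeta^2+C(\delta+|\nabla u-\nabla v|)\quad\text{in }V .$$

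Integrate over $A'$, use Proposition 3.2 iii), and take $\delta$ small. Some realization then satisfies (4.3) with $\eta/2$ in place of $\eta$.

Finally, $|\nabla^2\phi|\le C_\delta/d_V$ in $V$. We mollify $\phi$ at a scale so small that its support stays in $B_1$ and (4.3) holds. By (3.3), $d_V(1+|\nabla^2\phi|)\le C_\delta$ on $B_1$. Now (4.4) follows from (3.2). ∎

## 5. Iteration and proof of Theorem 2.1

Constants $C$ depend only on $n$ and $q$, while constants $C_L$ may also depend on $L$. By (2.1), $|G^{-1}|\le L$ and $|\nabla y_0|\le L$.

**The induction hypothesis.** Let $m\ge1$ and $\sigma\in[2^{-m},1]$, both to be chosen, and put $\hat G=(1+\sigma)G$. We construct diffeomorphisms $y_1,\dots,y_m$ such that the fields $F_k=\nabla y_k\,\hat G^{-1}$ take values in $\mathcal S$ and satisfy $\|F_{k+1}-F_k\|_{F_k}\le h_0$ everywhere.

Initially $I-F_0^TF_0\ge\frac\sigma2I$. So Lemma 4.1 gives, for all $k\le m$,

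$$|D_{F_k}^{-1}|\le4^m,\qquad\det F_k\ge2^{-m}/C_L .\tag{5.1}$$

At stage $k$ we use the norms and ellipsoids

$$|v|_x=|D_{F_k(x)}\hat G(x)v|,\qquad E_k(x,s)=\{x':|x'-x|_x<s\}.$$

They satisfy $4^{-m}L^{-1}|v|\le|v|_x\le2L|v|$. With $M=16^mL^5$, define the continuous positive function

$$\kappa_k(x)=\max_{|v|_x\le1}\|\partial_vF_k(x)\|_{F_k(x)}+\frac M{\ell(x)} .$$

The induction hypothesis says that $y_k$ oscillates only at scales where $\omega$ is still sparse:

$$|\omega\cap E_k(x,s)|\le\rho_k|E_k(x,s)|\qquad\text{whenever }x\in\mathbb R^n\text{ and }s\,\kappa_k(x)\ge1.\tag{5.2}$$

By (2.1) and (5.1), $\kappa_0\le C_L64^m/\ell$. If $s\kappa_0(x)\ge1$, then $E_0(x,s)$ contains $B(x,s/2L)$ and lies in a concentric ball of radius $C_L64^ms\ge\ell(x)$. Hence (5.2) holds for $k=0$ with $\rho_0=C_L64^{nm}\theta$.

**Lemma 5.1.** *There are $c_2\in(0,\frac12)$ and $\Lambda_1\ge2^q$, depending only on $n$ and $q$, with the following property. Suppose that $k<m$, that (5.2) holds, and that $\Lambda_1\rho_k\le1$. Then one can construct $y_{k+1}$ so that (5.2) holds at stage $k+1$ with $\rho_{k+1}=\Lambda_1\rho_k$, and*

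$$\int_\omega\Phi(F_{k+1})\,dx\le(1-c_2)\int_\omega\Phi(F_k)\,dx .$$

*Moreover $|y_{k+1}-y_k|\le\ell_0/M$, and $y_{k+1}=y_k$ at distance $\ge\ell_0$ from $\omega$.*

*Proof.* Let $\eta>0$ be small. For $x\in\omega$ let $r=r(x)$ be the unique solution of

$$r\cdot\max\{\kappa_k(x'):|x'-x|_x\le r\}=\eta .$$

Then $r\le\ell_0/M$, so $E_k(x,r)\subset B(x,\ell_0)$. It follows that $r(x)$ is bounded below on $\omega$.

*Step 1. The data are almost constant on $E_k(x,r)$.* Put $D=D_{F_k(x)}$ and

$$N(x')=DG(x)G(x')^{-1}D^{-1}.$$

On $E_k(x,r)$, by (2.1) and (5.1),

$$|\partial_vN(x')|\le\frac M{\ell(x')}|v|_x\le\frac\eta r|v|_x,\qquad|N(x')-I|\le\eta .\tag{5.3}$$

Note that $N(x')D\hat G(x')=D\hat G(x)$. Let $x'$ move away from $x$ along a segment in $E_k(x,r)$. As long as $\|F_k(x')-F_k(x)\|_{F_k(x)}\le h_0$, Lemma 4.1 and (5.3) show that the norms at $x$ and $x'$ are comparable. Therefore $\|\partial_vF_k(x')\|_{F_k(x)}\le C\eta|v|_x/r$. For small $\eta$, a continuity argument gives on the whole closed ellipsoid

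$$\|F_k(x')-F_k(x)\|_{F_k(x)}\le C\eta,\qquad|v|_{x'}=(1+O(\eta))|v|_x .\tag{5.4}$$

The closed ellipsoid contains a point $x'$ with $\kappa_k(x')=\eta/r$. For $s\ge r/20$ we apply (5.2) to $E_k(x',Cs/\eta)\supset E_k(x,s)$ and obtain

$$|\omega\cap E_k(x,s)|\le C\eta^{-n}\rho_k|E_k(x,s)| .\tag{5.5}$$

*Step 2. A covering.* Let $x,x'\in\omega$ with $r(x')\le r(x)$, and suppose that $E_k(x,r(x)/20)$ meets $E_k(x',r(x')/20)$. By (5.4), the norms at $x$ and $x'$ agree within a factor $2$. Hence $E_k(x',r(x)/4)\subset E_k(x,r(x))$, and the definition of $r(x')$ gives $r(x')\ge r(x)/4$.

Choose a maximal disjoint family of ellipsoids $E_k(x_i,r_i/400)$, where $x_i\in\omega$ and $r_i=r(x_i)$. This family is finite. By maximality and the comparison just made, the sets $E_i'=E_k(x_i,r_i/40)$ cover $\omega$.

By comparing volumes, each $E_i=E_k(x_i,r_i/20)$ meets at most $C(n)$ of the others. So the $E_i$ split into at most $C(n)+1$ families of pairwise disjoint sets. We keep one family for which

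$$\sum_i\int_{\omega\cap E_i'}\Phi(F_k)\ge c(n)\int_\omega\Phi(F_k).\tag{5.6}$$

*Step 3. The perturbation.* Fix $i$, and write $F=F_k(x_i)$ and $D=D_F$. The affine map

$$z(x)=\frac{20}{r_i}D\hat G(x_i)(x-x_i)$$

sends $E_i$ to $B_1$ and $E_i'$ to $B_{1/2}$. By (5.5), $z(\omega)$ is $C\eta^{-n}\rho_k$-sparse at $(0,1)$. If $\Lambda_1$ is large in terms of $\eta$, Proposition 4.3 applies and gives a field $\phi$. Set

$$y_{k+1}=y_k+\frac{r_i}{20}FD\,\phi(z)\quad\text{on }E_i,$$

and $y_{k+1}=y_k$ outside the $E_i$. On $E_i$, with $N$ as in Step 1 for the centre $x_i$,

$$F_{k+1}=F_k+FD\,\big(\nabla\phi(z)N\big)\,D=F\oplus\big(\nabla\phi(z)+O(\eta)\big).\tag{5.7}$$

In particular $\|F_{k+1}-F_k\|_{F_k}\le h_0$, so $F_{k+1}\in\mathcal S$. Thus $y_{k+1}$ is a local diffeomorphism equal to $y_k$ outside a compact set. It is proper, hence a diffeomorphism by Hadamard's theorem. The last two assertions of the lemma follow from $r_i\le\ell_0/M$.

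By (5.4), (5.7) and Lemma 4.2, on $E_i$ we have

$$\Phi(F_k)=\Phi(F)(1+O(\eta)),\qquad\Phi(F_{k+1})=\Phi(F)\big(\Theta_F(\nabla\phi)+O(\eta)\big).$$

So (4.3) gives

$$\int_{\omega\cap E_i}\Phi(F_{k+1})\le(1+C\eta)\int_{\omega\cap E_i}\Phi(F_k)-\frac{c_1}2\int_{\omega\cap E_i'}\Phi(F_k).$$

We sum over $i$ and use (5.6). The constants $C$, $c_1$ and $c(n)$ do not depend on $\eta$. Fixing $\eta=\eta(n,q)$ small gives the required decrease.

*Step 4. The hypothesis (5.2) persists.* Nothing changes outside the $E_i$. For $x\in E_i$, differentiating (5.7) and using (5.3) gives

$$\kappa_{k+1}(x)\le C\Big(\kappa_k(x)+\frac{1+|\nabla^2\phi(z(x))|}{r_i}\Big).$$

Let $s\kappa_{k+1}(x)\ge1$, and put $s'=C's$ with $C'$ large. Then $E_{k+1}(x,s)$ lies both in $E_k(x,s')$ and in the preimage under $z$ of $B(z(x),20s'/r_i)$. These three sets have comparable volumes.

Moreover, either $s'\kappa_k(x)\ge1$ or $(20s'/r_i)(1+|\nabla^2\phi(z(x))|)\ge1$. In the first case we use (5.2), and in the second (4.4). In both cases the density of $\omega$ in $E_{k+1}(x,s)$ is at most $C\eta^{-n}\Lambda_0\rho_k$. It remains to take $\Lambda_1$ large. ∎

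**Proof of Theorem 2.1.** Let $m$ be the largest integer such that

$$\Lambda_1^m\rho_0=C_L(64^n\Lambda_1)^m\theta\le1 .$$

If $m<1$, then $\theta$ is bounded below and we take $y=y_0$. Otherwise put $\sigma=(1-c_2)^{m/2}$. Then $2^{-m}\le\sigma\le C_L\theta^\gamma$ for some $\gamma=\gamma(n,q)\in(0,1]$, and $2^{-mq}\ge\theta$.

Apply Lemma 5.1 $m$ times and take $y=y_m$. The bounds (2.3) follow from that lemma, from $|F_m|<1$ and from (5.1). Since $\Phi(F_0)\le C_L\sigma^{-nb}\le C_L/\sigma$, we have

$$\int_\omega\Phi(F_m)\,dx\le C_L\,\sigma|\omega| .$$

For $F\in\mathcal S$ we have $\operatorname{dist}(F,SO(n))\le1-\det F$ and $(\det F)^{-q}\le C(1+\Phi(F))$. Therefore

$$\frac{\operatorname{dist}((1+\sigma)F,SO(n))}{(\det F)^q}\le C(\Phi(F)+\sigma).$$

As $\nabla y\,G^{-1}=(1+\sigma)F_m$, this proves (2.2). ∎

## 6. Effective energy and compliance

Constants may now depend on $W$. If $F,G\in GL^+$ with $|F|\le2L$ and $|G|,|G^{-1}|\le L$, then

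$$W(F)\le W(G)+C\operatorname{dist}(FG^{-1},SO(n))\,(\det F)^{-q}.$$

This follows from (W1) when the distance is at most $1/2$, and from (W3) otherwise. The map of Theorem 2.1 therefore satisfies

$$\int_\omega W(\nabla y)\le\int_\omega W(G)+C\theta^\gamma|\omega|,\qquad W(\nabla y)\le C/\theta\ \text{ everywhere}.\tag{6.1}$$

For small strains we first relax the strain as in the linear theory of [3, 4, 5], and then remove the compression by Theorem 2.1. Proposition 3.2 allows us to do the first part at scales where the set is still sparse.

**Proposition 6.1.** *Given $R,\delta>0$, there are $\theta_0,t_0,C>0$ with the following property. Let $\ell>0$, $0<\theta\le\theta_0$ and $0<t\le t_0$. Let $\omega$ be bounded and $\theta$-sparse at $(x,\ell)$ for all $x$. Let $w$ be smooth with $|\nabla w|+\ell|\nabla^2w|+\ell^2|\nabla^3w|\le R$. Then there is a diffeomorphism $y$, equal to $\mathrm{id}+tw$ at distance $\ge3\ell$ from $\omega$, such that $|y-\mathrm{id}-tw|\le C\ell$ and $W(\nabla y)\le C/\theta$ everywhere, and*

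$$\int_\omega W(\nabla y)\,dx\le t^2\int_\omega\big(\bar j_+(e(w))+3\delta\big)\,dx+C\theta^\gamma|\omega| .$$

*Proof.* For a symmetric $E$ and a matrix $Z\ne0$, Fenchel duality gives

$$\inf_{T\in\mathbb R^{n\times n},\ S\ge0}j\big(E+\operatorname{sym}(TZ)+S\big)=\sup\{\xi\cdot E-j^*(\xi):\xi\ge0,\ \xi Z^T=0\}\le\bar j_+(E).$$

Consider the inequality

$$j(E+\operatorname{sym}(TZ)+S)<\bar j_+(E)+\delta.$$

It is an open condition in $(E,Z)$ and a convex condition in $(T,S)$. A partition of unity therefore yields smooth compactly supported functions $T(E,Z)$ and $S(E,Z)\ge0$ which satisfy it on the compact set $\{|E|\le R,\ |Z|\le C,\ \operatorname{tr}Z\ge\frac12\}$. Here $C$ is the constant of Proposition 3.2.

Apply that proposition with $A=A'=\omega$, $\rho=C_1\theta$ and a small parameter $\delta'$. The set $U$ lies within $2\ell$ of $\omega$, and $d_U\le\ell$ by (3.1). For small $\theta_0$, almost all of $\omega$ lies in $V$.

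Put $\phi=T(e(w),\nabla u)\,v$ in $U$ and $\phi=0$ elsewhere. This field is Lipschitz, with $|\phi|\le C\ell$, and in $V$

$$\nabla\phi=T(e(w),\nabla u)\nabla u+O(\delta'+|\nabla u-\nabla v|),\qquad|\nabla^2\phi|\le C/d_V .$$

Mollify $\phi$ and $u$ at a scale $h\le\ell$, and put $S_h=S(e(w),\nabla u_h)$. Taking first $\delta'$ and then $h$ small, we obtain

$$\int_\omega j\big(e(w+\phi_h)+S_h\big)\le\int_\omega\big(\bar j_+(e(w))+2\delta\big).$$

Now set

$$y_0=\mathrm{id}+t(w+\phi_h),\qquad G=(\nabla y_0^T\nabla y_0+2tS_h)^{1/2}.$$

For small $t$, $y_0$ is a diffeomorphism. By (W2), $W(G)\le t^2\big(j(e(w+\phi_h)+S_h)+\delta\big)$. By (3.3), condition (2.1) holds with $L=2$ and the scale function $d_V+h\le2\ell$. By (3.2), $\omega$ is $C\theta$-sparse at $(x,d_V(x)+h)$ for all $x$. We conclude by Theorem 2.1 and (6.1). ∎

**Proof of Theorem 2.2.** *Upper bounds.* A periodic set $\omega$ of volume fraction $\theta$ is $C\theta$-sparse at $(x,1)$ for all $x$. We work with $\omega\cap(4,k-4)^n$ and $\ell=1$. For i) we apply (6.1) with $y_0=Fx$ and $G=I$. For ii) we apply Proposition 6.1 with $w=Ex$.

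The resulting maps are admissible for $W_\omega$, and the rest of $\omega\cap(0,k)^n$ contributes at most $Ck^{n-1}/\theta$. Letting $k\to\infty$ gives $W^\theta(F)\le C\theta^{1+\gamma}$. For small $\theta$ and $t$ it also gives

$$W^\theta(I+tE)\le\theta t^2(\bar j_+(E)+3\delta)+C_\delta\theta^{1+\gamma}.$$

*Lower bound in ii).* Let $\xi\ge0$ satisfy $\xi\nu=0$ for some $\nu\in\mathbb Z^n\setminus\{0\}$. Such matrices are dense among those in (2.4). Take the parallel plates $\omega=\{x:\nu\cdot x\in(0,\theta)+\mathbb Z\}$. Since $\operatorname{div}(1_\omega\xi)=0$,

$$W_\omega(I+tE)\ge\theta\Big(t^2\,\xi\cdot E-\sup_{F\in GL^+}\big(t\,\xi\cdot(F-I)-W(F)\big)\Big).$$

Write $F=R(I+Z)$ in polar form. From $\xi\cdot(F-I)^T(F-I)\ge0$ we get

$$\xi\cdot(F-I)\le\xi\cdot Z+\tfrac12\,\xi\cdot Z^2 .$$

By (W1), only $|Z|=O(t)$ matters in the supremum. By (W2), the supremum is then at most $t^2j^*(\xi)+o(t^2)$, uniformly in $\theta$. Optimizing over $\xi$ proves ii).

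*Lower bound in i).* Let $N=\lceil2n/\theta\rceil$. Let $\omega$ be the union of the cubes of the grid $N^{-1}\mathbb Z^n$ which touch a hyperplane $\{x_i\in\mathbb Z\}$. Its volume fraction is at most $\theta$, and adding material can only increase $W_\omega$.

We use the rigidity theorem of Friesecke, James and Müller [13]. On a box of fixed proportions, $\nabla y$ differs in $L^2$ from a constant rotation by at most $C\|\operatorname{dist}(\nabla y,SO(n))\|_{L^2}$.

Extend a competitor so that $y-Fx$ is $k$-periodic. For $z\in\mathbb Z^n$ put

$$\omega_z=\omega\cap(z+(-2,2)^n),\qquad a_z=\int_{\omega_z}W(\nabla y).$$

The set $\omega_z$ consists of at most $(4N)^n$ small cubes connected through faces. Apply rigidity and Poincaré's inequality to each pair of adjacent cubes, and sum along chains. This gives a rigid motion $r_z$ with

$$\int_{\omega_z}|y-r_z|^2\le CN^{C(n)}a_z.$$

We choose the $r_z$ compatibly with the periodicity.

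For neighbouring $z,z'$, the sets $\omega_z$ and $\omega_{z'}$ share a small cube. Hence $|r_z-r_{z'}|^2\le CN^{C(n)}(a_z+a_{z'})$ on $z+(-2,2)^n$. Glue the $r_z$ by a translation invariant partition of unity at scale one. This gives a map $\tilde y$ such that $\tilde y-Fx$ is $k$-periodic and

$$\int_{(0,k)^n}\operatorname{dist}^2(\nabla\tilde y,SO(n))\le CN^{C(n)}\int_{\omega\cap(0,k)^n}W(\nabla y).$$

The mean of $\nabla\tilde y$ is $F$. By rigidity on $(0,k)^n$, the left side is therefore at least $ck^n\operatorname{dist}^2(F,SO(n))$. ∎

**Proof of Theorem 2.3.** Put $\ell=\varepsilon^{1/(2n)}$ and $\theta=\sqrt\ell$. For small $\varepsilon$, every set of volume at most $\varepsilon$ is $\theta$-sparse at $(x,\ell)$ for all $x$. If $t\ge\varepsilon^\beta$, then $\theta^\gamma/t^2$, $\theta^\gamma/t$ and $\ell/t$ tend to zero with $\varepsilon$.

In ii) it suffices to consider fields $w$ vanishing near $\Sigma$. Indeed, let $\psi$ be smooth, with $\psi=0$ on $[0,1]$ and $\psi=1$ on $[2,\infty)$. The fields $\psi(|w|/r)w$ vanish near $\Sigma$ and converge uniformly to $w$ as $r\to0$. Their gradients are bounded, and at each point they are eventually equal to $\nabla w$ or to $0$. Since $\bar j_+\ge0=\bar j_+(0)$, dominated convergence shows that the supremum is unchanged.

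Thus in both cases there is $s_0>0$ such that $y_0$, respectively $\mathrm{id}+tw$, is the identity within distance $2s_0$ of $\Sigma$. By averaging, choose $s\in(s_0,2s_0)$ such that

$$|\omega\cap\{s-3\ell\le\operatorname{dist}(\cdot,\Sigma)\le s\}|\le C\ell\varepsilon .$$

To the set $\omega\cap\{\operatorname{dist}(\cdot,\Sigma)>s\}$ we apply Theorem 2.1 with $G=I$ in case i), and Proposition 6.1 in case ii). The resulting map $y$ is the identity on $\{\operatorname{dist}(\cdot,\Sigma)\le s-3\ell\}$. The intermediate layer contributes at most $C\ell\varepsilon/\theta\le C\theta^\gamma\varepsilon$ to the energy.

In case i) this gives, for small $\varepsilon$,

$$t\,c_{\varepsilon,t}(\omega)\ge a-C\ell-C\theta^\gamma/t\ge3a/4 .$$

In case ii) it gives

$$c_{\varepsilon,t_\varepsilon}(\omega_\varepsilon)\ge\langle f,w\rangle-\frac1\varepsilon\int_{\omega_\varepsilon}\bar j_+(e(w))\,dx-3\delta-C\frac\ell{t_\varepsilon}-C\frac{\theta^\gamma}{t_\varepsilon^2}.$$

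The function $\bar j_+$ is continuous. We let $\varepsilon\to0$, then $\delta\to0$, and take the supremum over $w$. ∎
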